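\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Short Convergence Proof for\\ Federated Learning of Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) allows a diffusion model to be trained on data that stay with their owners. To cope with clients whose data differ, the \textsc{FedDDPM} algorithm of Peng et al.\ follows each aggregation with server-side training on synthetic samples. Its non-convex convergence theorem was obtained by tracking gradients along both the client and the server trajectories. We give a much shorter proof. The client phase is compared with one mini-batch step that evaluates the same samples at the global model. A single convexity inequality, used twice, then gives both the descent of the loss and the error of this comparison. The server phase takes one line. The proof is self-contained and recovers the theorem with its exact constants over its whole parameter range. It also gives a smaller bound that holds for every horizon $T\ge2$.
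\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{D}{iffusion} models \cite{ho} need large training sets, and these are often split among clients who cannot pool them. Federated learning (FL) \cite{mcmahan} trains a common model by averaging the results of local stochastic gradient descent (SGD). When the clients' data follow different distributions, the local runs move apart and their average is a biased step for the global loss.

Peng et al.\ \cite{peng} proposed \textsc{FedDDPM} to counter this bias. Its server builds an auxiliary dataset from the clients' own diffusion models and trains on it after every aggregation. Their main theorem bounds the average squared gradient norm over $T$ rounds by an explicit quantity of order $1/\sqrt T$, for non-convex losses and partial participation. The supporting calculation fills sixteen multi-line displays. Most of it is needed because means and variances are computed at the moving local iterates.

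In this paper, we compute the clients' means and variances only at the global model, where their stochastic gradients are independent. The effect of local training is collected in one remainder. We control it with the following form of Young's inequality. For $0<h<1$ and all vectors $x,y$,
\begin{equation}
\label{eq:key}
h\|x+y\|^2\le\|x\|^2+\theta\|y\|^2,\qquad \theta:=\frac{h}{1-h}.
\end{equation}
This is the convexity of $\|\cdot\|^2$ at the points $x/h$ and $y/(1-h)$, with weights $h$ and $1-h$.

The paper makes three contributions.
\begin{enumerate}
\item We prove \cite[Theorem~1]{peng} from two uses of \eqref{eq:key}, the variance of a sample mean, and the one-step descent inequality for SGD.
\item The same argument lowers the bound and removes the original side conditions on the stepsize.
\item The argument allows the gradient noise to be correlated with the later local gradients. It thereby repairs a step of the original proof that omits this correlation.
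\end{enumerate}

Section~\ref{sec:related} reviews earlier analyses and credits the ideas we use. Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:conv} states and proves the theorem, and Section~\ref{sec:concl} concludes. The two lemmas are proved in the appendix.

\section{Related Work}
\label{sec:related}

\subsection{Federated Averaging}
The client phase of \textsc{FedDDPM} is \textsc{FedAvg} \cite{mcmahan}. Its standard analyses bound the drift of the local iterates by unrolling a one-step recursion \cite{scaffold,reddi,yang}, or by bounding the total drift in terms of itself \cite{fednova,fedvarp}. Our induction is a relative of the second method. The proof in \cite{peng} has the structure of \cite{yang}. There, client sampling is applied to gradients accumulated along local trajectories, so the drift enters both the bias and the sampling variance. The recent analysis in \cite{wang26} has the same feature. It works under weaker noise and heterogeneity assumptions than ours, and reaches its one-round inequality through seven lemmas.

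\subsection{Perturbed Gradient Methods}
The decomposition we start from is not new. Rizk, Vlaski and Sayed \cite{rizk,vlaski} write a round of \textsc{FedAvg} as a gradient step, a centered noise and a smaller perturbation caused by local updates. They use it for tracking and for escape from saddle points, and theirs is the closest earlier approach. Malinovsky et al.\ \cite{malinovsky} also evaluate the sampling variance at the global model, for local random reshuffling.

Our descent step is a pathwise variant of \cite[Lemma~2]{ajalloeian}, which treats a bias that is a deterministic function of the iterate. The variance formula for sampling without replacement is classical; see, e.g., \cite{mishchenko}. What we add is the use of \eqref{eq:key}, with $h$ equal to the normalized length of a round, for both descent and drift. This weight loses nothing in the leading noise term, so the short route reaches the exact constants of \cite{peng}.

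\subsection{Integrating FL with Server-Side Training}
Mai et al.\ \cite{mai} analyze server-side SGD after aggregation and allow the server's data to be biased. With the stepsizes of \textsc{FedDDPM}, the conditions in \cite{mai,yang,wang26} require $T\ge16$, and those in \cite{fedvarp} require $T\ge144$. The theorem of \cite{peng} starts at $T=5$ under full participation, so it cannot be read off from these results. We know of no proof of it other than the original. For the server we need only the basic SGD inequality, as in \cite{ghadimi}. Every estimate credited in this section that we use is derived below.

\section{The \textsc{FedDDPM} Algorithm}
\label{sec:alg}

\subsection{Preliminaries}
There are $N\ge2$ clients. Client $i$ has a dataset $\mathcal D_i$, and $f_i(w)$ is the mean over $\xi\in\mathcal D_i$ of a loss $\ell(w;\xi)$, where $w\in\mathbb R^d$. For a diffusion model, $\ell$ is the noise-prediction loss of \cite{ho}, but its form plays no role here. The global objective is
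\begin{equation}
\label{eq:obj}
f(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad f^*:=\inf_w f(w)>-\infty.
\end{equation}
The server holds a synthetic dataset $\mathcal A$, fixed before training, with mean loss $f_{\mathcal A}$. We write $\tilde\nabla f_i(w)$ and $\tilde\nabla f_{\mathcal A}(w)$ for $\nabla\ell(w;\xi)$ with $\xi$ drawn from $\mathcal D_i$ and $\mathcal A$, respectively.

\subsection{Algorithm Description}
Training starts from a given $w_0$ and uses a client stepsize $\zeta>0$ and a server stepsize $\eta>0$. In round $t=0,\dots,T-1$, a set $Z_t$ of $n$ clients is drawn uniformly without replacement. Each selected client sets $w_{t,0}^i=w_t$ and runs
\begin{equation}
\label{eq:local}
w_{t,\tau+1}^i=w_{t,\tau}^i-\zeta\nabla\ell(w_{t,\tau}^i;\xi_{t,\tau}^i),\quad 0\le\tau<K,
\end{equation}
with $\xi_{t,\tau}^i$ drawn from $\mathcal D_i$. The server forms $\hat w_{t+1}=\frac1n\sum_{i\in Z_t}w_{t,K}^i$. Starting there, it takes $E$ steps of the form $x\mapsto x-\eta\tilde\nabla f_{\mathcal A}(x)$ and calls the result $w_{t+1}$. All samples and client sets are drawn independently.

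\section{Convergence Analysis of \textsc{FedDDPM}}
\label{sec:conv}

Since $f$ need not be convex, convergence is measured by
\[
G_T:=\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla f(w_t)\|^2 .
\]
We work under the hypotheses used in the proof in \cite{peng}; see also Remark~3.

\begin{assumption}[Smoothness]
\label{as:1}
For every sample $\xi$, the map $w\mapsto\nabla\ell(w;\xi)$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Unbiased client gradients]
\label{as:2}
For all $i$ and $w$, $\Ex\tilde\nabla f_i(w)=\nabla f_i(w)$.
\end{assumption}

\begin{assumption}[Bounded variances]
\label{as:3}
For all $w$ and all $j\in\{1,\dots,N,\mathcal A\}$,
\begin{gather*}
\Ex\|\tilde\nabla f_j(w)-\nabla f_j(w)\|^2\le\sigma_l^2,\\
\frac1N\sum_{i=1}^N\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma_g^2 .
\end{gather*}
\end{assumption}

\begin{assumption}[Unbiased server gradients]
\label{as:4}
For all $w$, $\Ex\tilde\nabla f_{\mathcal A}(w)=\nabla f_{\mathcal A}(w)=\nabla f(w)$.
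\end{assumption}

Heterogeneity needs to be bounded only on average over the clients. Gradients grow at most linearly and their noise has bounded variance, so all expectations below are finite. Assumption~\ref{as:1} gives the usual inequality
\begin{equation}
\label{eq:smooth}
f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\tfrac L2\|u\|^2 .
\end{equation}
Throughout, $\Delta=f(w_0)-f^*$ and
\begin{gather*}
h=LK\zeta,\qquad \theta=\frac h{1-h},\qquad \rho=\frac{N-n}{n(N-1)},\\
R=\frac\theta2\Big(\frac{\sigma_l^2}{Kn}+\rho\sigma_g^2\Big)+\frac{\theta^2}2\Big(\frac{\sigma_l^2}K+\sigma_g^2\Big).
\end{gather*}
Note that $\theta=h(1+\theta)$.

\begin{thm}
\label{thm:main}
Let Assumptions \ref{as:1}--\ref{as:4} hold, and take $\eta=\frac1{LE\sqrt T}$ and $\zeta=\frac1{2LK\sqrt T}$, so that $h=\frac1{2\sqrt T}$.

(a) For every $T\ge2$, we have $\theta<1$ and
\begin{equation}
\label{eq:new}
\frac{1-\theta^2}{2}\,G_T\le\frac{2L\Delta}{\sqrt T}+\frac{\sigma_l^2}{E\sqrt T}+R .
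\end{equation}

(b) If $0<C<\frac12-9h^2-\frac\rho2(54h^3+3h)$, then
\begin{align}
G_T\le\frac1C\bigg(&\frac{2L\Delta}{\sqrt T}+\Big(\frac3{8KT}+\frac{9\rho}{16KT^{3/2}}\Big)(\sigma_l^2+6K\sigma_g^2)\notag\\
&+\frac{\sigma_l^2}{4Kn\sqrt T}+\frac{(E-1)(2E-1)\sigma_l^2}{6E^2T}\notag\\
&+\frac{\sigma_l^2}{\sqrt T}+\frac{3\rho\sigma_g^2}{4\sqrt T}\bigg).
\label{eq:old}
\end{align}
\end{thm}

Part (b) is \cite[Theorem~1]{peng} in our notation. That statement also imposes $h\le\frac{n(N-1)}{N(n-1)}$, which we do not need, and admits $C=0$, where the bound is vacuous.

The proof uses one lemma for each phase of a round.

\begin{lem}[Client phase]
\label{lem:1}
If $h<1$, then
\[
\Ex f(\hat w_{t+1})\le\Ex f(w_t)-K\zeta\Big(\frac{1-\theta^2}2\,\Ex\|\nabla f(w_t)\|^2-R\Big).
\]
\end{lem}

\begin{lem}[Server phase]
\label{lem:2}
If $L\eta\le2$, then
\[
\Ex f(w_{t+1})\le\Ex f(\hat w_{t+1})+\tfrac12EL\eta^2\sigma_l^2 .
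\]
\end{lem}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
For $T\ge2$ we have $h<\frac12$ and $L\eta\le1$, so $\theta<1$ and both lemmas apply. Add them, sum over $t$, and use $f(w_T)\ge f^*$. Dividing by $TK\zeta=\sqrt T/(2L)$ gives (a).

Part (b) is a comparison of constants. Its hypothesis gives $9h^2<\frac12$, so the integer $T$ is at least $5$. Hence $h\le1/\sqrt{20}<3/13$ and $\theta\le1.3h$. It follows that $\frac{1-\theta^2}2\ge\frac12-h^2>C$. Using also $\theta=h+h\theta\le h+1.3h^2$, we get
\begin{align*}
R&\le\Big(\frac h{2n}+\frac{1.3+1.69}{2}\,h^2\Big)\frac{\sigma_l^2}K+(\rho h+h^2)\sigma_g^2\\
&\le\frac{\sigma_l^2}{4Kn\sqrt T}+\frac{3\sigma_l^2}{8KT}+\frac{\rho\sigma_g^2}{2\sqrt T}+\frac{\sigma_g^2}{4T}.
\end{align*}
The right side of \eqref{eq:new} is therefore at most the bracket in \eqref{eq:old}, term by term.
\end{proof}

\textbf{Remark 1:} Four parts of the original argument are no longer needed. No geometric recursion is unrolled, and so the restriction $K>1$ in that step also goes. The sampling variance involves only fixed vectors, so it requires no second use of the drift bound. No squared sums of trajectory gradients have to be carried along and cancelled. Finally, the server's drift is never estimated. For the client phase, the first three savings apply equally to the scheme of \cite{yang}, and the second applies to that of \cite{wang26}.

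\textbf{Remark 2:} In bounding its term $A_2$, the proof in \cite{peng} treats the accumulated noise as orthogonal to the accumulated true gradients. This can fail, because later iterates depend on earlier noise. Take $n=1$, $K=2$, $w_t=0$, and identical clients with $\ell(w;\xi)=\cos w+\xi w$ and $\xi=\pm1$ equally likely. The two sums are $\xi_0+\xi_1$ and $\sin(\zeta\xi_0)$. The omitted cross term is $2\sin\zeta$, which is positive. Inequality \eqref{eq:key} holds for every outcome, so our proof is unaffected.

\textbf{Remark 3:} Three hypotheses are used in the proof in \cite{peng} without appearing in its theorem statement. They are the equal weights in \eqref{eq:obj} (the setup there weights clients by dataset size), Assumption~\ref{as:4}, and the variance bound for $j=\mathcal A$. The theorem is false without any one of them.

To see this, let $\ell(w;\xi)=\frac12(w-\xi)^2$, $N=n=2$, $K=E=1$ and $w_0=0$. Let one client hold copies of $1$ and the other copies of $-1$. Take $\sigma_l=0$ and $C=\frac14$, and let $T\to\infty$. The right side of \eqref{eq:old} tends to zero, and
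\[
w_{t+1}=(1-h)(1-2h)w_t+2h\xi_t,
\]
where $\xi_t$ is the server's sample. If $\mathcal A=\{\frac12\}$, the iterates approach $1/(3-2h)$ on a time scale of order $\sqrt T$. With weights $\frac34,\frac14$, the server's gradient is exact, yet $G_T\to\frac1{36}$. With equal weights, only Assumption~\ref{as:4} fails, and $G_T\to\frac19$. With equal weights and $\mathcal A=\{-1,1\}$, only the server's variance bound fails. Then $G_T\sim1/(3\sqrt T)$, whereas the right side of \eqref{eq:old} is $O(1/T)$ because $\Delta=\rho=0$.

\section{Conclusion}
\label{sec:concl}
We have given a short proof of the convergence theorem for \textsc{FedDDPM}, with a smaller bound and a wider range of horizons. The client phase is a mini-batch step with a remainder controlled by $\theta$, and the server phase is ordinary SGD. Lemma~\ref{lem:1} does not involve the auxiliary data, so it also serves for \textsc{FedAvg} and for other corrections applied after aggregation.

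\appendices
\section{Proofs of Lemmas \ref{lem:1}, \ref{lem:2}}

\subsection{Proof of Lemma \ref{lem:1}}
\begin{proof}
Condition on $w_t=w$ and put $g=\nabla f(w)$. We may suppose that all $N$ clients run \eqref{eq:local} and that the results outside $Z_t$ are discarded. The trajectories are then independent of $Z_t$. Split each stochastic gradient into its value at $w$ and a remainder:
\[
v_\tau^i=\nabla\ell(w;\xi_{t,\tau}^i),\qquad
\delta_\tau^i=\nabla\ell(w_{t,\tau}^i;\xi_{t,\tau}^i)-v_\tau^i .
\]
The $v_\tau^i$ are independent, with mean $\nabla f_i(w)$ and variance at most $\sigma_l^2$. Let $z$ and $\delta$ be the averages of $v_\tau^i-g$ and $\delta_\tau^i$ over $i\in Z_t$ and $0\le\tau<K$. Then $\hat w_{t+1}=w-K\zeta(g+\delta+z)$.

\emph{Descent.} By \eqref{eq:smooth}, and then \eqref{eq:key} with $x=g+\delta$ and $y=z$,
\begin{align}
&\tfrac2{K\zeta}\big(f(\hat w_{t+1})-f(w)\big)\notag\\
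&\quad\le-2\langle g,g+\delta+z\rangle+h\|g+\delta+z\|^2\notag\\
&\quad\le-\|g\|^2-2\langle g,z\rangle+\theta\|z\|^2+\|\delta\|^2 .
\label{eq:descent}
\end{align}

\emph{Noise.} The vectors $a_i=\nabla f_i(w)-g$ sum to zero, so $\sum_{i\ne j}\langle a_i,a_j\rangle=-\sum_i\|a_i\|^2$. Given $Z_t$, the vector $z$ has mean $\frac1n\sum_{i\in Z_t}a_i$ and variance at most $\sigma_l^2/(Kn)$. A client is selected with probability $\frac nN$, and a pair with probability $\frac{n(n-1)}{N(N-1)}$. Hence $\Ex z=0$ and
\begin{align}
\Ex\|z\|^2&\le\frac{\sigma_l^2}{Kn}+\frac1{n^2}\Big(\frac nN-\frac{n(n-1)}{N(N-1)}\Big)\sum_{i=1}^N\|a_i\|^2\notag\\
&\le\frac{\sigma_l^2}{Kn}+\rho\sigma_g^2 .
\label{eq:noise}
\end{align}

\emph{Remainder.} Put $B_i=\|\nabla f_i(w)\|^2+\sigma_l^2/K$. We show by induction on $\tau<K$ that $\Ex\|\delta_\tau^i\|^2\le\theta^2B_i$, starting from $\delta_0^i=0$. Let $x=\frac1K\sum_{j<\tau}\delta_j^i$ and $y=\frac1K\sum_{j<\tau}v_j^i$. Convexity and the induction hypothesis give $\Ex\|x\|^2\le\theta^2B_i$, and independence gives $\Ex\|y\|^2\le B_i$. Since $\|\delta_\tau^i\|\le L\|w_{t,\tau}^i-w\|=h\|x+y\|$, inequality \eqref{eq:key} yields
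\[
\Ex\|\delta_\tau^i\|^2\le h(\theta^2+\theta)B_i=\theta^2B_i ,
\]
which completes the induction. By convexity and the independence of $Z_t$,
\begin{equation}
\label{eq:rem}
\Ex\|\delta\|^2\le\frac{\theta^2}N\sum_{i=1}^NB_i\le\theta^2\Big(\|g\|^2+\sigma_g^2+\frac{\sigma_l^2}K\Big),
\end{equation}
where the last step uses $\sum_ia_i=0$.

By \eqref{eq:noise} and \eqref{eq:rem}, the right side of \eqref{eq:descent} has expectation at most $-(1-\theta^2)\|g\|^2+2R$. Averaging over $w_t$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:2}}
\begin{proof}
By \eqref{eq:smooth} and Assumptions \ref{as:3} and \ref{as:4}, a server step from $x$ to $x^+$ satisfies
\[
\Ex[f(x^+)\mid x]\le f(x)-\eta\big(1-\tfrac{L\eta}2\big)\|\nabla f(x)\|^2+\tfrac12L\eta^2\sigma_l^2 .
\]
Drop the gradient term, which is nonpositive, and sum over the $E$ steps.
\end{proof}

\end{document}
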